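\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Two-sided pseudospectral bounds on transient growth for linear differential equations with a constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Kreiss matrix theorem, pseudospectra determine the peak transient growth of a linear ODE up to a factor depending only on the dimension $n$. For the delay equation $\dot u(t)=Au(t)+Bu(t-\tau)$, Hood and Bindel showed that the peak $\calM$ of the fundamental solution is at least the Kreiss constant $\calK$ of the characteristic matrix, and gave an upper bound of a different kind for Hermitian negative definite $A$. We prove two pointwise upper bounds in terms of the pseudospectral abscissa, for arbitrary $A$ and $B$, and deduce converses to the inequality $\calK\le\calM$. In the Euclidean norm, the ratio $\calM/\calK$ is bounded by an explicit factor that does not involve $n$; for Hermitian $A$ it has order $(m+1)(1+\tau\|B\|_2)$, where $m$ counts the eigenvalues of $A$ above $-4\|B\|_2$. In every induced norm, the ratio is at most $C_n(1+\tau|\Re\tr A|)$, whatever $B$ is. The first factor is optimal up to an absolute constant when $m=n\ge\max\{9,\log(1+\tau\|B\|_2)\}$, and the second has the optimal order for each fixed $n\ge2$. In particular, no factor depending only on the dimension exists.
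\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Two-sided pseudospectral bounds for delay equations}{Two-sided pseudospectral bounds for delay equations}

\section{Introduction}
\label{sec-intro}

Feedback in lasers, reactors and populations acts after a lag, and linearizing a model of such a system at an equilibrium leads to a delay differential equation (DDE)
\begin{equation}\label{eq-dde}
 \dot u(t)=Au(t)+Bu(t-\tau),\qquad A,B\in\bbC^{n\times n},\quad\tau>0.
\end{equation}
The eigenvalues of $T(z)=zI-A-Be^{-\tau z}$ decide whether solutions decay. They do not say how large a solution becomes first, and a large excursion can invalidate the linearization. The size of the worst excursion and its natural pseudospectral estimate are
\[
 \calM=\sup_{t\ge0}\|\Psi(t)\|,\qquad
 \calK=\sup_{\Re z>0}\,(\Re z)\,\|T(z)^{-1}\|,
\]
where $\Psi$ is the fundamental solution of~(\ref{eq-dde}).

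For $B=0$ the Kreiss matrix theorem, in the form due to LeVeque and Trefethen~\cite{LT} and Spijker~\cite{Sp91}, gives $\calK\le\calM\le en\calK$, and the linear order in $n$ is sharp~\cite{Kr}; see also~\cite{TE}. The theorem extends to rational transfer functions~\cite{AN} and to the finite-rank slow part of a fractional evolution equation~\cite{KMU}. Neither extension covers~(\ref{eq-dde}), since $T$ usually has infinitely many eigenvalues. General Hilbert space semigroup estimates apply to the solution operator of a DDE, but under a Kreiss condition they give bounds that grow with time~\cite{Ar}. Other approaches use Lyapunov--Krasovskii functionals~\cite{Pl} or pass to a discretization~\cite{GW,Sp97}. The closest work is that of Hood and Bindel~\cite{HB}. They proved $\calK\le\calM$, and their main theorem bounds $\|\Psi(t)\|_2$ from above by a contour integral when $A$ is Hermitian and both $A$ and $T$ are stable. (They also indicate how to adapt the contour to non-Hermitian $A$.) Their two bounds do not match: the upper one can be arbitrarily large while $\calM$ and $\calK$ remain bounded, as Example~\ref{ex-scalar} shows. We know of no earlier quantitative converse to $\calK\le\calM$ for~(\ref{eq-dde}).

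Here we replace that upper bound by two estimates in which the only information about $T^{-1}$ is a pseudospectral abscissa. They need no symmetry or stability assumption, and they imply
\begin{align}
 \calK\le\calM&\le e\,(36m+3)(1+2\tau\gamma)\,\calK
   &&\text{in the Euclidean norm,}\label{eq-intro1}\\
 \calK\le\calM&\le C_n\bigl(1+\tau\max\{0,-\Re\tr A\}\bigr)\,\calK
   &&\text{in every induced norm.}\label{eq-intro2}
\end{align}
In~(\ref{eq-intro1}), $\gamma$ is any positive upper bound for $\|\frac12(A-A^*)\|_2+\|B\|_2$, and $m$ counts the eigenvalues of $\frac12(A+A^*)$ above $-4\gamma$. This factor stays bounded under mesh refinement for the parabolic example of~\cite{HB}. In~(\ref{eq-intro2}), $C_n$ depends only on $n$, so the factor is independent of $B$ and of the norm. We also show that the worst ratio $\calM/\calK$ for Hermitian $A$ has exact order $n(1+\tau\|B\|_2)$ once $n\ge\max\{9,\log(1+\tau\|B\|_2)\}$, and that the dependence on the trace in~(\ref{eq-intro2}) has the right order for each $n\ge2$. The examples that show this satisfy the hypotheses of~\cite{HB}.

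Section~\ref{sec-prelim} fixes notation and recalls the theorem we improve. The two upper bounds occupy Sections~\ref{sec-upper1} and~\ref{sec-upper2}. Section~\ref{sec-lower} constructs the equations that show their sharpness, and Section~\ref{sec-conc} records what remains open.

\section{Preliminaries}
\label{sec-prelim}

We write $\|\cdot\|$ for an arbitrary norm on $\bbC^n$ and the norms it induces, and $\|\cdot\|_2$ for the Euclidean ones. Let $\alpha(T)$ be the largest real part of a point where $T$ is singular, and put $\|T(z)^{-1}\|=\infty$ at such points. As in~\cite{HB}, the pseudospectrum and its abscissa are
\[
 \Lambda_\ve(T)=\{z:\|T(z)^{-1}\|>\ve^{-1}\},\qquad
 \alpha_\ve(T)=\sup\{\Re z:z\in\Lambda_\ve(T)\}.
\]
The definitions give $\calK=\sup_{\ve>0}\alpha_\ve(T)/\ve$. Also $\calK\ge1$, because $xT(x)^{-1}\to I$ as $x\to+\infty$.

The fundamental solution vanishes for $t<0$ and has $\Psi(0)=I$. We use the following standard facts~\cite{HV}. Every right half-plane contains finitely many eigenvalues of $T$. The function $\Psi$ is continuous on $[0,\infty)$, its Laplace transform is $T(z)^{-1}$ for $\Re z>\alpha(T)$, and
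\begin{equation}\label{eq-inv}
 \Psi(t)=\frac1{2\pi i}\int_{x+i\bbR}T(z)^{-1}e^{zt}\,dz
 \qquad(t>0,\ x>\alpha(T)),
\end{equation}
the integral being a symmetric principal value. Taking norms in the Laplace transform gives $\calK\le\calM$~\cite[\S5]{HB}. The solution with $u(0)=u_0$ and history $\varphi$ on $[-\tau,0)$ is
\[
 u(t)=\Psi(t)u_0+\int_{-\tau}^0\Psi(t-\tau-s)B\varphi(s)\,ds .
\]
Thus $\calM$ is the best constant in $\|u(t)\|\le\calM\bigl(\|u_0\|+\int_{-\tau}^0\|B\varphi(s)\|\,ds\bigr)$.

\begin{theorem}[Hood and Bindel~{\cite[\S4]{HB}}]\label{thm-HB}
Suppose that $A$ is Hermitian with largest eigenvalue $\alpha(A)<0$, and that $\alpha(T)<0$. Choose $y_0,\eta>0$ with
\[
 1<\eta y_0<\min\{y_0/\|B\|_2,\ e^{-\tau\alpha(T)},\ e^{-\tau\alpha(A)}\},
\]
and put $x_0=-\tau^{-1}\log(\eta y_0)$. Then for $t\ge\tau$,
\[
 \|\Psi(t)\|_2\le\|e^{At}\|_2+e^{x_0t}\bigl(I_0+C\tau/t\bigr),
\]
where $C\ge0$ is an explicit function of $\tau$, $y_0$, $\eta$ and $\|B\|_2$, and
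\[
 I_0=\frac1{2\pi}\int_{-y_0}^{y_0}\bigl\|T(x_0+iy)^{-1}-((x_0+iy)I-A)^{-1}\bigr\|_2\,dy .
\]
\end{theorem}

Both of our upper bounds start from the same reduction. Let $x\ge\alpha_\ve(T)$. Since $\Lambda_\ve(T)$ is open, it misses the closed half-plane $\Re z\ge x$; in particular $x>\alpha(T)$. For $r>0$, the function $e^{-xt/r}\Psi(t/r)$ is the fundamental solution for the data
\begin{equation}\label{eq-scale}
 (A-xI)/r,\qquad e^{-\tau x}B/r,\qquad r\tau,
\end{equation}
whose characteristic matrix is $T(x+rz)/r$. Replacing $\ve$ by $\ve/r$, we may therefore assume that $x=0$ and choose the unit of time freely. Fix a vector $v$ and a linear functional $\ell$, both of norm one, and put $F(z)=\ve\,\ell(T(z)^{-1}v)$ and $\psi(t)=\ve\,\ell(\Psi(t)v)$. Then $F$ is analytic on $\Re z\ge0$,
\begin{equation}\label{eq-F}
 |F(z)|\le1\quad(\Re z\ge0),\qquad
 \psi(t)=\frac1{2\pi i}\int_{i\bbR}F(z)e^{zt}\,dz\quad(t>0),
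\end{equation}
and it suffices to bound $|\psi(t)|$ uniformly in $v$ and $\ell$.

We need two classical tools. The variation of a real $C^1$ function $g$ on a compact interval equals $\int_\bbR\#\{y:g(y)=\lambda\}\,d\lambda$ (Banach's indicatrix formula). If $g$ is bounded and analytic on $\Re z\ge0$, then
\begin{equation}\label{eq-poisson}
 \log|g(z)|\le\frac1\pi\int_\bbR\frac{\Re z}{|z-iy|^2}\log|g(iy)|\,dy\qquad(\Re z>0).
\end{equation}

\section{Upper bounds independent of the dimension}
\label{sec-upper1}

Write $A=H+S$ with $H$ Hermitian and $S$ skew-Hermitian. Following~\cite{LT,Sp91}, we integrate~(\ref{eq-F}) by parts and estimate the length of the curve $F(i\bbR)$. For rational $F$ this can be done by counting crossings~\cite{WT}. Our $F$ has no degree, so we count crossings with Jensen's formula averaged over the level, as in Cartan's identity. The idea of letting meromorphic growth replace the dimension in a Kreiss-type theorem is due to Nevanlinna~\cite{Ne}, who used it for powers of operators.

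\begin{lemma}\label{lem-arc}
Let $c,Y>0$. Let $P$ and $D$ be analytic near the strip $|\Re z|\le c$ and bounded by $1$ on it. Suppose that $D(iy)\ne0$ and $|P(iy)|\le|D(iy)|$ for all real $y$. Then $F=P/D$ satisfies
\[
 \int_{-Y}^Y|F'(iy)|\,dy\le\frac{\pi^2}{4c}\int_{-Y-c}^{Y+c}\log\frac3{|D(iy)|^2}\,dy .
\]
\end{lemma}
\begin{proof}
Write $g^\#(z)=\overline{g(-\bar z)}$. Fix $\phi\in\bbR$ and put $\xi=e^{i\phi}F+e^{-i\phi}F^\#$, so that $\xi(iy)=2\Re(e^{i\phi}F(iy))\in[-2,2]$. For $0\le\theta\le\pi$, the function
\[
 g_\theta=DD^\#\,(\xi-2\cos\theta)
\]
is analytic on the strip and bounded by $4$ there. If $\xi=\zeta+\zeta^{-1}$ with $|\zeta|\ge1$, then
\[
 \frac1\pi\int_0^\pi\log|\xi-2\cos\theta|\,d\theta=\log|\zeta|.
\]
This is zero for $\xi\in[-2,2]$ and is always at most $\log(1+|\xi|)$. Hence the mean of $\log|g_\theta(z)|$ over $\theta$ equals $\log|D(z)|^2$ on the imaginary axis. Throughout the strip, away from the isolated zeros of $DD^\#$, it is at most
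\[
 \log\bigl(|DD^\#|+|PD^\#|+|P^\#D|\bigr)\le\log3 .
\]

Let $Z_\theta=\{y\in[-Y,Y]:\xi(iy)=2\cos\theta\}$. For real $s$ we have $g_\theta(is)\ne0$ for all but one $\theta$. Apply Jensen's formula to $g_\theta$ on $|z-is|\le c$, keep only the zeros in $iZ_\theta$, and average over $\theta$. This gives
\[
 \frac1\pi\int_0^\pi\sum_{y\in Z_\theta}\log^+\frac c{|y-s|}\,d\theta\le\log\frac3{|D(is)|^2}.
\]
Integrate over $|s|\le Y+c$. Each $y\in Z_\theta$ contributes exactly $2c$. By the indicatrix formula, the variation of $\Re(e^{i\phi}F(iy))$ on $[-Y,Y]$ is therefore
\[
 \int_0^\pi\#Z_\theta\,\sin\theta\,d\theta\le\frac\pi{2c}\int_{-Y-c}^{Y+c}\log\frac3{|D(is)|^2}\,ds .
\]
The mean of this variation over $\phi\in[0,2\pi]$ is $\frac2\pi\int_{-Y}^Y|F'(iy)|\,dy$.
\end{proof}

Taking $D$ proportional to $\det T$ would bring in the dimension. We use instead a perturbation determinant to which only the slowly decaying modes of $H$ contribute.

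\begin{lemma}\label{lem-det}
Use the Euclidean norm. Suppose that $\|S\|_2+\|B\|_2\le1$, $\alpha_\ve(T)\le0$ and $\ve\le2$. Let $m$ be the number of eigenvalues of $H$ greater than $-4$, and put $c=1/(1+2\tau)$. Then the function $F$ in~$(\ref{eq-F})$ equals $P/D$, where $P$ and $D$ are analytic near the half-plane $\Re z\ge-c$ and bounded by $1$ on it, $D$ has no zeros on $i\bbR$, and
\[
 \int_{-2}^2\log\frac1{|D(iy)|}\,dy\le4\pi m\log37 .
\]
\end{lemma}
\begin{proof}
Put $G(z)=S+Be^{-\tau z}$, so that $T=zI-H-G$. Since $\tau c<\frac12$, on $\Re z\ge-c$ we have
\[
 \|cI+G(z)\|_2\le c+e^{\tau c}\le c+1+2\tau c=2 .
\]
Define $W=\max\{|H|,4\}$ by functional calculus and let $V=H+W$. Then $V$ commutes with $W$, has rank $m$, and satisfies $0\le V\le2W$. On the same half-plane, $Q=((z+c)I+W)^{-1}$ satisfies $\|Q\|_2\le\frac14$ and $\|VQ\|_2\le2$. Hence $\widetilde T=T+V$ is invertible there, and
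\[
 \widetilde T^{-1}=Q\bigl(I-(cI+G)Q\bigr)^{-1},\qquad
 \|\widetilde T^{-1}\|_2\le\tfrac12,\qquad
 \|V\widetilde T^{-1}\|_2\le4 .
\]
Let $X=V\widetilde T^{-1}$, so that $T=(I-X)\widetilde T$. At most $m$ singular values of $I-X$ exceed $1$, and none exceeds $5$. Its determinant and its adjugate are therefore bounded by $5^m$, and we may take
\[
 D=5^{-m}\det(I-X),\qquad
 P=5^{-m}\ve\,\ell\bigl(\widetilde T^{-1}\adj(I-X)\,v\bigr).
\]
As $T(iy)$ is invertible, $D(iy)\ne0$.

Now let $z=2\pm2i$ and $R=(zI-H)^{-1}$. For real $\lambda$ we have $2\lambda\le2\sqrt2\,|z-\lambda|$ and, by Cauchy--Schwarz, $\lambda+4\le\sqrt{10}\,|z-\lambda|$. Thus $\|VR\|_2\le\sqrt{10}$. Also $\|GR\|_2\le\frac12$ and $T^{-1}=R(I-GR)^{-1}$, so $\|VT^{-1}\|_2\le2\sqrt{10}$. Since $(I-X)^{-1}=I+VT^{-1}$, it follows that
\[
 |D(2\pm2i)|\ge\bigl(5(1+2\sqrt{10})\bigr)^{-m}\ge37^{-m}.
\]
The average of the Poisson kernels at these two points is $(16+2y^2)/(\pi(64+y^4))$, which is at least $1/(4\pi)$ for $|y|\le2$. Because $\log|D|\le0$, the claim follows from~(\ref{eq-poisson}).
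\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm-main1}
Let $A,B\in\bbC^{n\times n}$ and $\tau,\ve>0$ be arbitrary, and let $x\ge\alpha_\ve(T)$, with pseudospectra taken in the Euclidean norm. Let $\gamma>0$ satisfy $\gamma\ge\|S\|_2+e^{-\tau x}\|B\|_2$, and let $m$ be the number of eigenvalues of $H$, with multiplicity, greater than $x-4\gamma$. Then
\[
 \|\Psi(t)\|_2\le(36m+3)(1+2\tau\gamma)\,\frac{e^{xt}}{\ve t}\qquad(t>0).
\]
\end{theorem}
\begin{proof}
The substitution~(\ref{eq-scale}) with $r=\gamma$ preserves $m$, $\tau\gamma$ and $\ve t$, so assume $x=0$ and $\gamma=1$. For $|y|>1$, a Neumann series about $iyI-H$ gives
\[
 \|T(iy)^{-1}\|_2\le\min\{\ve^{-1},(|y|-1)^{-1}\}.
\]
Moreover $\|T'(iy)\|_2\le1+\tau$, so $|F'(iy)|\le\ve(1+\tau)\|T(iy)^{-1}\|_2^2$ for all real $y$. Hence
\[
 \int_{|y|>1}|F'(iy)|\,dy\le4(1+\tau).
\]
If $\ve>2$, the same inequality for $F'$ bounds the integral over $[-1,1]$ by $1+\tau$. If $\ve\le2$, Lemmas~\ref{lem-arc} and~\ref{lem-det}, with $Y=1$ and $c=1/(1+2\tau)<1$, give
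\[
 \int_{-1}^1|F'(iy)|\,dy\le\frac{\pi^2}4(1+2\tau)\bigl(4\log3+8\pi m\log37\bigr).
\]
The last bound therefore holds in both cases. Integrating~(\ref{eq-F}) by parts, we find
\[
 t|\psi(t)|\le\frac1{2\pi}\int_\bbR|F'(iy)|\,dy
 \le(1+2\tau)\Bigl(\pi^2m\log37+\frac\pi2\log3+\frac2\pi\Bigr).
\]
Finally, $\pi^2\log37<36$ and $\frac\pi2\log3+\frac2\pi<3$.
\end{proof}

\begin{corollary}\label{cor-1}
Let $\gamma>0$ satisfy $\gamma\ge\|S\|_2+\|B\|_2$, and let $m$ be the number of eigenvalues of $H$ greater than $-4\gamma$. Then, in the Euclidean norm,
\[
 \calK\le\calM\le e\,(36m+3)(1+2\tau\gamma)\,\calK .
\]
\end{corollary}
\begin{proof}
Assume $\calK<\infty$. Given $t>0$, take $x=1/t$ and $\ve=x/\calK$. Then $\alpha_\ve(T)\le\calK\ve=x$. Since $x>0$, the given $\gamma$ is admissible in Theorem~\ref{thm-main1}, and at most $m$ eigenvalues of $H$ exceed $x-4\gamma$. The case $t=0$ follows by continuity.
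\end{proof}

\begin{remark}\rm
Applied to the data~(\ref{eq-scale}) with $x=\omega$ and $r=1$, the corollary compares $\sup_te^{-\omega t}\|\Psi(t)\|_2$ with $\sup_\ve(\alpha_\ve(T)-\omega)/\ve$. This is a converse to the lower bound of~\cite[\S5]{HB} for every real $\omega$.

After normalization, the proof uses only that $G$ is entire, $\|G(z)\|_2\le\max\{1,e^{-\tau\Re z}\}$ and $\|G'(iy)\|_2\le\tau$. Hence Theorem~\ref{thm-main1} also holds for $\dot u(t)=Au(t)+\sum_jB_ju(t-\tau_j)$ with finitely many delays $0<\tau_j\le\tau$, provided $\gamma\ge\|S\|_2+\sum_je^{-\tau_jx}\|B_j\|_2$.
\end{remark}

\begin{example}\label{ex-scalar}\rm
Take $n=\tau=1$, $A=-1$ and $B=1-\delta$ with $0<\delta<\frac12$. On $\Re z\ge0$ we have $|T(z)|\ge\Re z+\delta$, so $\alpha(T)<0$ and $\calK=1$. Corollary~\ref{cor-1} gives a bound on $\calM$ that is independent of $\delta$.

On the other hand, $T(-\delta)<0<T(0)$, so $\alpha(T)>-\delta$. Every choice allowed in Theorem~\ref{thm-HB} thus has $-\delta<x_0<0$ and $y_0>\frac12$. Since $T(0)=\delta$ and $|T'|\le2$ on $\Re z\ge-\delta$, we get $|T(x_0+iy)|\le3\delta+2|y|$ and
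\[
 I_0\ge\frac1{2\pi}\int_{-1/2}^{1/2}\Bigl(\frac1{3\delta+2|y|}-2\Bigr)dy
 =\frac1{2\pi}\Bigl(\log\Bigl(1+\frac1{3\delta}\Bigr)-2\Bigr).
\]
At $t=1$ the bound of Theorem~\ref{thm-HB} therefore tends to infinity as $\delta\to0$, however the contour is chosen.
\end{example}

\begin{example}\rm
The discretized parabolic equation in~\cite[\S4]{HB} has $\tau=0.2$ and $\|B\|_2\le4.1$. Its matrix $A$ is Hermitian with eigenvalues $\frac12-4h^{-2}\sin^2(jh/2)$, $1\le j\le n$, where $h=\pi/(n+1)$. For $n\ge10$ the fifth of these is below $-16.4$, so $\gamma=4.1$ gives $m\le4$. Hence $\calK\le\calM\le1055\,\calK$ on all these meshes.
\end{example}

\section{Upper bounds independent of the delay coefficient}
\label{sec-upper2}

The factor in Theorem~\ref{thm-main1} is large when $B$ or $S$ is large. We now show that in fixed dimension neither matters. The reason is that the absence of eigenvalues of $T$ from a half-plane already forces the delayed term to be a small perturbation away from the spectrum of $A$, at a distance controlled by $\tr A$.

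In this section $C$ denotes constants that depend only on $n$. Let $\calE$ be the space of functions $g(y)=\sum_{|k|\le n}g_k(y)e^{iky}$, where the $g_k$ are polynomials of degree at most $2n$. Estimates like the following are standard for exponential polynomials; we include the short proof.

\begin{lemma}\label{lem-quasi}
Let $J\subset\bbR$ be a closed interval of length one, let $0\ne g\in\calE$, and write $|g|_J=\max_J|g|$. Then
\begin{itemize}
\item[{\rm(a)}] $|g_k|_J\le C|g|_J$ for every $k$;
\item[{\rm(b)}] $g$ has at most $C$ zeros in $J$;
\item[{\rm(c)}] $\int_J\log\bigl(|g|_J/|g(y)|\bigr)\,dy\le C$.
\end{itemize}
\end{lemma}
\begin{proof}
A translation preserves $\calE$, translating each $g_k$ and multiplying it by a unimodular constant. So assume $J=[0,1]$. The functions $y^je^{iky}$ are linearly independent on $J$, so $|\cdot|_J$ is a norm on the finite-dimensional space $\calE$ and dominates every seminorm. This gives (a), and also $|g|\le C|g|_J$ on the complex disc $|y|\le4$.

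Normalize so that $|g|_J=|g(y_0)|=1$ with $y_0\in J$. By Jensen's formula on $|y-y_0|\le3$, there are at most $C$ zeros $a_j$ in the disc $|y-y_0|<2$, which gives (b). Divide $g$ by the Blaschke product for this disc with these zeros. The quotient has no zeros in the disc, is bounded by $C$, and has modulus at least $1$ at $y_0$. By Harnack's inequality its modulus is at least $C^{-2}$ on $J$. Each Blaschke factor has modulus at least $|y-a_j|/3$ on $J$, and integrating the logarithms gives (c).
\end{proof}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and put $d(z)=\min_j|z-\lambda_j|$ and $R(z)=(zI-A)^{-1}$. With $\ell$ and $v$ as in~(\ref{eq-F}), define the rational functions
\[
 f_k(z)=\ve\,\ell\bigl((R(z)B)^kR(z)v\bigr),\qquad k\ge0 .
\]

\begin{lemma}\label{lem-neumann}
Suppose that $\tau=1$ and $\alpha_\ve(T)\le0$, and let $\delta=\max\{0,-\Re\tr A\}$. There is a number $L_0$ with $1\le L_0\le C(1+\delta)$ such that $|\Re\lambda_j|\le L_0$ for all $j$, and
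\[
 |f_k(z)|\le2^{-k}\quad(k\ge0),\qquad F(z)=\sum_{k\ge0}f_k(z)e^{-kz}\quad\text{if }\Re z=0,
\]
whenever $d(z)\ge L_0$. Moreover, $F(iy)$ has variation at most $C$ on every interval of length one.
\end{lemma}
\begin{proof}
Expand
\[
 \det(zI-A-wB)=\sum_{k=0}^np_k(z)w^k,\qquad
 \ve\,\ell\bigl(\adj(zI-A-wB)\,v\bigr)=\sum_{k=0}^nq_k(z)w^k .
\]
Here $p_0(z)=\prod_j(z-\lambda_j)$, and all the other polynomials have degree less than $n$. Setting $w=e^{-z}$ in the two expansions gives entire functions $E=\det T$ and $Q=FE$. Both $E(iy)$ and $Q(iy)$ lie in $\calE$, and $|Q(iy)|\le|E(iy)|$.

\emph{Variation.} The equation $\Re F(iy)=\lambda$ says that $\Re(Q\overline E)-\lambda|E|^2$ vanishes at $iy$. As a function of $y$ this belongs to $\calE$, and it is identically zero for at most one $\lambda$. Lemma~\ref{lem-quasi}(b), the indicatrix formula and $|F|\le1$ now bound the variation of $\Re F(iy)$ on a unit interval by $C$. The same argument applies to $\Im F$.

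\emph{Bounds on a half-plane.} Let $h$ be any of the $p_k$ or $q_k$. By Lemma~\ref{lem-quasi}(a), $\max_J|h(iy)|\le C\max_J|E(iy)|$ on every unit interval $J$. Part (c) then gives
\[
 \int_J\log^+\bigl|h(iy)/E(iy)\bigr|\,dy\le C .
\]
On $\Re z\ge0$ the function $E$ has no zeros and $E(z)/z^n\to1$ as $|z|\to\infty$, so $h/E$ is bounded there. For $\Re z\ge1$, the maxima of the Poisson kernel over the intervals $\Im z+[j,j+1]$, $j\in\mathbb Z$, sum to at most $1+2/\pi$. Thus~(\ref{eq-poisson}) yields $|h(z)|\le C|E(z)|$ for $\Re z\ge1$. In particular
\[
 |E(z)-p_0(z)|\le Ce^{-\Re z}|E(z)|\qquad(\Re z\ge1).
\]
So there is an $a\ge1$, depending only on $n$, such that $|p_0|\ge|E|/2>0$ on $\Re z\ge a$. Consequently $\Re\lambda_j<a$ for all $j$, and $|h/p_0|\le C$ on $\Re z\ge a$.

\emph{Bounds away from the spectrum of $A$.} Put
\[
 \sigma=\sum_j(a-\Re\lambda_j)=na-\Re\tr A,\qquad\text{so that}\quad0<\sigma\le na+\delta,\quad|\Re\lambda_j|\le a+\sigma .
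\]
Let $h$ be one of $p_1,\dots,p_n,q_0,\dots,q_n$, and let $\lambda_j'=2a-\bar\lambda_j$. The function $h(z)/\prod_j(z-\lambda_j')$ is analytic on $\Re z\le a$, vanishes at infinity, and has the same modulus as $h/p_0$ on $\Re z=a$. By the maximum principle, on $\Re z\le a$,
\[
 \Bigl|\frac{h(z)}{p_0(z)}\Bigr|\le C\prod_j\frac{|z-\lambda_j'|}{|z-\lambda_j|}
 \le C\prod_j\Bigl(1+\frac{2(a-\Re\lambda_j)}{d(z)}\Bigr)\le Ce^{2\sigma/d(z)} .
\]
Hence $|h/p_0|\le C$ wherever $d(z)\ge\sigma$. The set $\{d<\sigma\}$ is a union of $n$ discs, and its boundary has length at most $2\pi n\sigma$. Since $h/p_0$ vanishes at infinity, Cauchy's formula on this boundary gives
\[
 |h(z)/p_0(z)|\le\frac{C\sigma}{d(z)-\sigma}\qquad(d(z)>\sigma).
\]
We can therefore choose $L_0$ with $a+\sigma\le L_0\le C(1+\delta)$ so that $|h/p_0|\le2^{-n-2}$ for all these $h$ when $d(z)\ge L_0$. For such $z$ and $|w|\le2$,
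\[
 \Bigl|\sum_kp_k(z)w^k\Bigr|\ge\tfrac12|p_0(z)|,\qquad
 \Bigl|\sum_kq_k(z)w^k\Bigr|\le\tfrac12|p_0(z)| .
\]
Thus $w\mapsto\ve\,\ell((zI-A-wB)^{-1}v)$ is analytic and bounded by $1$ on $|w|\le2$. Its Taylor coefficients are the $f_k(z)$. Cauchy's estimates and evaluation at $w=e^{-z}$ finish the proof.
\end{proof}

The second main result follows by moving the contour separately for each term of this series.

\begin{theorem}\label{thm-main2}
For each $n$ there is a constant $C_n$ with the following property. For every norm on $\bbC^n$, all $A,B\in\bbC^{n\times n}$, all $\tau,\ve>0$ and all $x\ge\alpha_\ve(T)$,
\[
 \|\Psi(t)\|\le C_n\bigl(1+\tau\max\{0,\,nx-\Re\tr A\}\bigr)\,\frac{e^{xt}}{\ve\,(t+\tau)}\qquad(t\ge0).
\]
\end{theorem}
\begin{proof}
By~(\ref{eq-scale}) with $r=1/\tau$, assume $x=0$ and $\tau=1$. By continuity, assume $t>0$. Let $L=3L_0$, with $L_0$ from Lemma~\ref{lem-neumann}. It suffices to show that $|\psi(t)|\le CL/(1+t)$. Put
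\[
 \calJ=\bigcup_j\,[\Im\lambda_j-L,\ \Im\lambda_j+L].
\]
This set has at most $n$ components and total length at most $2nL$, and the variation of $F(iy)$ on it is at most $CL$. The integral of $F(z)e^{zt}$ over $i\calJ$ is at most $2nL$ in modulus. Integration by parts shows that it is also at most $(2n+CL)/t$. Hence it is at most $CL/(1+t)$.

For each component $J$ of $\calJ$, form the open square having $iJ$ as a diagonal. These squares are disjoint. Their union contains each set $\{|\Re z|+|\Im z-\Im\lambda_j|<L\}$, and hence each disc $|z-\lambda_j|<L_0$. So $d(z)\ge L_0$ outside the squares and on their boundaries.

On $i(\bbR\setminus\calJ)$ we have $F=\sum_kf_ke^{-kz}$. The sum $\sum_{k\ge1}|f_k(iy)|$ is bounded there, and the definition of $f_k$ shows that it is $O(y^{-2})$ as $|y|\to\infty$. We may thus integrate term by term, and it remains to estimate
\[
 \mathcal I_k=\int_{i(\bbR\setminus\calJ)}f_k(z)e^{z(t-k)}\,dz .
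\]
If $k\le t$, complete the path by the two left sides of each square. No pole of $f_k$ lies on or to the left of the completed path, and $f_k(z)=O(|z|^{-k-1})$ at infinity. The integral over the completed path is therefore zero; for $k=0$ this uses Jordan's lemma. If $k>t$, use the two right sides of each square in the same way. In either case $|\mathcal I_k|$ is at most the integral of $2^{-k}e^{-|t-k|\,|\Re z|}$ over at most $2n$ segments. Along each segment, $|\Re z|$ runs from $0$ to at most $nL$ and $|dz|=\sqrt2\,|d\Re z|$. Thus
\[
 |\mathcal I_k|\le C\,2^{-k}\min\Bigl\{L,\frac1{|t-k|}\Bigr\}
 \le\frac{CL\,2^{-k}}{1+|t-k|}\le\frac{CL\,2^{-k}(1+k)}{1+t}.
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{corollary}\label{cor-2}
With a larger constant $C_n$, in every induced norm and for all $A$, $B$ and $\tau$,
\[
 \calK\le\calM\le C_n\bigl(1+\tau\max\{0,-\Re\tr A\}\bigr)\,\calK .
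\]
\end{corollary}
\begin{proof}
If $\calK<\infty$, take $x=1/(t+\tau)$ and $\ve=x/\calK$ in Theorem~\ref{thm-main2}. Then $e^{xt}\le e$ and $\tau nx\le n$.
\end{proof}

\begin{example}\rm
The linearized laser model in~\cite[\S3]{HB} has $n=3$ and $\tau=1$. One entry of $A$ exceeds $229$ in modulus, and $A$ is far from Hermitian, but $\tr A\approx-1.49$. Corollary~\ref{cor-2} gives $\calM\le2.5\,C_3\calK$. The same inequality holds for any other feedback matrix $B$ and any scaling of the three variables.
\end{example}

\section{Lower bounds}
\label{sec-lower}

We now bound the worst value of $\calM/\calK$ from below. The norm is Euclidean, and $c$ and $C$ denote positive absolute constants. In every example $A$ is real, diagonal and negative definite and $\alpha(T)<0$, as Theorem~\ref{thm-HB} requires. The mechanism is that a short pulse arriving after a long delay contributes little to $\calK$.

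\begin{proposition}\label{prop-lower}
Let $n\ge2$ and $a,\tau>0$. For $A=-aI$ and $B=a^2\tau\,e_1e_2^T$,
\[
 \frac\calM\calK\ge\frac{a\tau}{e+1}=\frac{\tau\,|\tr A|}{(e+1)\,n}.
\]
\end{proposition}
\begin{proof}
Since $B^2=0$, we have $T(z)^{-1}=(z+a)^{-1}I+(z+a)^{-2}e^{-\tau z}B$. Hence $\calK\le1+\sup_{x>0}\tau xe^{-\tau x}=1+1/e$. For $t\ge\tau$ the $(1,2)$ entry of $\Psi(t)$ is $a^2\tau(t-\tau)e^{-a(t-\tau)}$, which equals $a\tau/e$ at $t=\tau+1/a$.
\end{proof}

Together with Corollary~\ref{cor-2}, this shows that for fixed $n\ge2$ the supremum of $\calM/\calK$ over equations with $\calK<\infty$ and $-\tau\Re\tr A\le\delta$ has exact order $1+\delta$, for $\delta\ge0$.

To match Corollary~\ref{cor-1} we need a pulse that stays narrow after passing through a number of delays proportional to $n$. The next lemma supplies its shape. We write $\partial=d/dt$.

\begin{lemma}\label{lem-pulse}
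For every integer $k\ge1$ there are a real function $h(t)=\sum_{j=2k+1}^{8k+1}h_je^{-jt/k}$ and a function $w\ge0$ on $[0,\infty)$ such that
\begin{itemize}
\item[{\rm(a)}] $h(k\log2)=1$, $h^{(j)}(0)=0$ for $0\le j<2k$, and $\sum_j|h_j|\le C^k$;
\item[{\rm(b)}] $|(1+\partial)^jh(t)|\le C^{j+1}w(t)$ for $t\ge0$ and $0\le j\le k$;
\item[{\rm(c)}] $x\int_0^\infty e^{-x(t+k\tau)}w(t)\,dt\le C/(k(1+\tau))$ for all $x,\tau>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=2k+1$, let $\chi(\omega)=\cos(N\arccos\omega)$ be the Chebyshev polynomial, and put $\phi(\omega)=\chi(\omega)/(N\omega)$. As $N$ is odd, $\phi$ is a polynomial of degree $2k$ with $|\phi(0)|=1$. With $s=e^{-t/k}$, define
\[
 h(t)=2s\,\bigl(4s(1-s)\bigr)^{2k}\phi(s-\tfrac12)^2,\qquad
 w(t)=\frac s{(1+k|s-\frac12|)^2}.
\]
The moduli of the coefficients of $\chi$ sum to at most $3^N$ by the three-term recurrence. This sum is submultiplicative for products of polynomials, and (a) follows.

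For (b), let $\rho(\omega)=\dist(\omega,[-\frac12,\frac12])$. The function $|\Im\arccos\omega|$ vanishes on this interval, is Lipschitz near it, and grows logarithmically, so it is at most $C\rho(\omega)$. Hence $|\chi(\omega)|\le e^{CN\rho(\omega)}$, and
\begin{equation}\label{eq-phi}
 |\phi(\omega)|\le\frac{Ce^{CN\rho(\omega)}}{1+N|\omega|}\qquad(\omega\in\bbC).
\end{equation}
Indeed, this is immediate for $N|\omega|\ge1$, and follows from the maximum principle for $N|\omega|\le1$.

Fix $t\ge0$ and a complex $\eta$ with $|\eta|\le k$. Replacing $t$ by $t+\eta$ replaces $s$ by $s+\zeta$, where $|\zeta|\le2|\eta|/k$ and $|s+\zeta|\le es$. We have
\begin{gather*}
 |4(s+\zeta)(1-s-\zeta)|\le(1+2|\zeta|)^2\le e^{4|\zeta|},\qquad
 \rho(s+\zeta-\tfrac12)\le|\zeta|,\\
 1+k|s-\tfrac12|\le\bigl(1+N|s+\zeta-\tfrac12|\bigr)e^{N|\zeta|}.
\end{gather*}
Since $N|\zeta|\le6|\eta|$, these inequalities and~(\ref{eq-phi}) give $|h(t+\eta)|\le Ce^{C|\eta|}w(t)$. Cauchy's estimate on the circle $|\eta|=j$ yields $|h^{(j)}(t)|\le Ce^{Cj}w(t)$ for $0\le j\le k$. The binomial theorem now gives (b).

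For (c), note that $\int_0^\infty w\,dt=k\int_0^1(1+k|s-\frac12|)^{-2}ds\le2$, and that $xe^{-xu}\le1/u$ for $u>0$. The left side of (c) is therefore at most $2/(k\tau)$. For $t\le k/2$ we have $s-\frac12>\frac1{10}$ and so $w(t)\le100/k^2$. Splitting the integral at $k/2$ shows that the left side is also at most $100/k^2+4/k$. These two bounds imply (c).
\end{proof}

\begin{theorem}\label{thm-lower}
For every $n\ge9$ and $\beta>0$ there are $\tau>0$ and real $n\times n$ matrices $A$ and $B$, with $A$ diagonal and negative definite, $\alpha(T)=-1$ and $\tau\|B\|_2=\beta$, such that
\[
 \calM/\calK\ge c\,n\,(1+\beta)^{1-16/n}.
\]
All $n$ eigenvalues of this $A$ exceed $-4\|B\|_2$.
\end{theorem}
\begin{proof}
Let $k=\lfloor(n-1)/8\rfloor\ge n/16$. It suffices to work in dimension $8k+1$, because appending decoupled equations $\dot u_j=-u_j$ changes neither $\calM$ nor $\calK$. Take $h$ and $w$ from Lemma~\ref{lem-pulse} and put
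\[
 g=(1+\partial)^{2k}h=\sum_{j=2k+1}^{8k+1}g_je^{-jt/k},\qquad\Gamma=\sum_j|g_j| .
\]
The rates $j/k$ lie in $(2,9]$, so $0<\Gamma\le C^k$. Let $\Delta$ be the diagonal matrix of these $6k+1$ rates. The unit vectors with entries $p_j=(|g_j|/\Gamma)^{1/2}$ and $q_j=\operatorname{sgn}(g_j)\,p_j$ satisfy $q^Te^{-t\Delta}p=g(t)/\Gamma$.

Split the state into levels $0,\dots,2k$. Level $k$ has dimension $6k+1$, and the others are scalar. Let $A$ act as $-\Delta$ on level $k$ and as $-1$ on the other levels. Let $B=\kappa B_0$, where $\kappa\ge3$ will be chosen below and $B_0$ maps each level to the next. The block of $B_0$ entering level $k$ is $p$, the block leaving level $k$ is $q^T$, and its other subdiagonal blocks are $1$. Then $\|B\|_2=\kappa$, all eigenvalues of $A$ exceed $-4\kappa$, and $\det T(z)=\det(zI-A)$, so $\alpha(T)=-1$.

The Neumann series for $T^{-1}$ terminates, and gives
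\[
 \Psi(t)=\sum_{j=0}^{2k}\kappa^j\Phi_j(t-j\tau),\qquad
 \Phi_0(t)=e^{At},\quad\Phi_j=\Phi_0*(B_0\Phi_{j-1}),
\]
where all functions vanish for negative arguments. We have $\|\Phi_j(t)\|_2\le t^je^{-t}/j!\le1$, and $\Phi_j$ is supported on the $j$th block subdiagonal. If $j>k$, each block on this subdiagonal leads from a level below $k$ to a level above $k$. It is thus the convolution of $g/\Gamma$ with $j$ copies of $e^{-t}$. By the vanishing of derivatives in Lemma~\ref{lem-pulse}(a), this convolution equals $\Gamma^{-1}(1+\partial)^{2k-j}h$.

The case $j=2k$ shows that the corner entry of $\Psi(2k\tau+k\log2)$ is $\kappa^{2k}/\Gamma$. Hence $\calM\ge\kappa^{2k}/\Gamma$. On the other hand, $\calK\le\sup_{x>0}x\int_0^\infty e^{-xt}\|\Psi(t)\|_2\,dt$. We use $\|\Phi_j\|_2\le1$ for $j\le k$. The terms with $j>k$ are delayed by at least $k\tau$, and for them we use Lemma~\ref{lem-pulse}(b) and (c). If $\kappa$ exceeds a suitable absolute constant, we obtain
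\[
 \calK\le\sum_{j=0}^k\kappa^j+\frac C{\Gamma k(1+\tau)}\sum_{j=0}^{k-1}\kappa^{2k-j}C^{j+1}
 \le2\kappa^k+\frac{C\kappa^{2k}}{\Gamma k(1+\tau)} .
\]
Therefore
\[
 \frac\calK\calM\le\frac{2\Gamma}{\kappa^k}+\frac C{k(1+\tau)} .
\]
Choose $\kappa=\kappa_0(1+\beta)^{1/k}$ and $\tau=\beta/\kappa$, where the absolute constant $\kappa_0$ meets the requirements above and satisfies $\Gamma\le(\kappa_0/2)^k$ for all $k$. The first term is then at most $2/(k(1+\beta))$. In the second, $1+\tau\ge(1+\beta)/\kappa=(1+\beta)^{1-1/k}/\kappa_0$. Thus $\calM/\calK\ge c\,k(1+\beta)^{1-1/k}$, and $k\ge n/16$ gives the result.
\end{proof}

\begin{corollary}\label{cor-sharp}
Let $\beta>0$ and $n\ge\max\{9,\log(1+\beta)\}$. The supremum of $\calM/\calK$ over all equations~$(\ref{eq-dde})$ of dimension $n$ with $A$ Hermitian, $\calK<\infty$ and $\tau\|B\|_2\le\beta$ lies between $c\,n(1+\beta)$ and $C\,n(1+\beta)$.
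\end{corollary}
\begin{proof}
For the upper bound, use Corollary~\ref{cor-1} with $\gamma=\beta/\tau$ and $m\le n$. For the lower bound, use Theorem~\ref{thm-lower} and $(1+\beta)^{-16/n}\ge e^{-16}$.
\end{proof}

\section{Conclusion}
\label{sec-conc}

The pseudospectra of the characteristic matrix control the transient growth of a single-delay equation from both sides. In contrast with ODEs, the gap between the two sides must depend on the delay. It is at most linear in the number of slow modes and in $1+\tau\gamma$, and in fixed dimension it is at most linear in $1+\tau|\Re\tr A|$. Both estimates have the optimal order in the ranges given in Section~\ref{sec-lower}.

Several quantitative questions are left open. The constant $36$ has not been optimized, and on a particular well-damped problem the bound of Theorem~\ref{thm-HB} may be numerically smaller than ours. The constant $C_n$ comes from an equivalence of norms and has not been computed. For Hermitian $A$ and fixed $n\ge9$, the exponent of $1+\tau\|B\|_2$ in the worst ratio lies between $1-16/n$ and $1$, and we have not determined it. Finally, $\calK$ is not kept bounded in the proof of Theorem~\ref{thm-lower}, so a smaller factor may be possible under an a priori bound on $\calK$.

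\begin{thebibliography}{99}

\bibitem{AN} {\sc P. Apkarian and D. Noll}, {\em Minimizing transients via the Kreiss system norm}, arXiv:2309.04718, 2023.

\bibitem{Ar} {\sc L. Arnold}, {\em Polynomial gaps below linear growth for Kreiss bounded semigroups and operators}, arXiv:2608.13397, 2026.

\bibitem{GW} {\sc K. Green and T. Wagenknecht}, {\em Pseudospectra and delay differential equations}, J. Comput. Appl. Math., 196 (2006), pp.~567--578.

\bibitem{HV} {\sc J. K. Hale and S. M. Verduyn Lunel}, {\em Introduction to Functional Differential Equations}, Springer, New York, 1993.

\bibitem{HB} {\sc A. Hood and D. Bindel}, {\em Pseudospectral bounds on transient growth for higher order and constant delay differential equations}, arXiv:1611.05130, 2016.

\bibitem{KMU} {\sc V. R. Kosti\'c, J. P. Mangi, and I. Uzelac Buji\v{s}i\'c}, {\em A Kreiss theorem for fractional Cauchy problems with a finite slow component}, arXiv:2611.19352, 2026.

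\bibitem{Kr} {\sc J. F. B. M. Kraaijevanger}, {\em Two counterexamples related to the Kreiss matrix theorem}, BIT, 34 (1994), pp.~113--119.

\bibitem{LT} {\sc R. J. LeVeque and L. N. Trefethen}, {\em On the resolvent condition in the Kreiss matrix theorem}, BIT, 24 (1984), pp.~584--591.

\bibitem{Ne} {\sc O. Nevanlinna}, {\em Resolvent conditions and powers of operators}, Studia Math., 145 (2001), pp.~113--134.

\bibitem{Pl} {\sc E. Plischke}, {\em Transient Effects of Linear Dynamical Systems}, Ph.D. thesis, Universit\"at Bremen, 2005.

\bibitem{Sp91} {\sc M. N. Spijker}, {\em On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem}, BIT, 31 (1991), pp.~551--555.

\bibitem{Sp97} {\sc M. N. Spijker}, {\em Numerical stability, resolvent conditions and delay differential equations}, Appl. Numer. Math., 24 (1997), pp.~233--246.

\bibitem{TE} {\sc L. N. Trefethen and M. Embree}, {\em Spectra and Pseudospectra}, Princeton University Press, Princeton, NJ, 2005.

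\bibitem{WT} {\sc E. Wegert and L. N. Trefethen}, {\em From the Buffon needle problem to the Kreiss matrix theorem}, Amer. Math. Monthly, 101 (1994), pp.~132--139.

\end{thebibliography}

\end{document}
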